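\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Stability and Instability of the Robust Moment Closure
for the Chemical Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Robust Moment Closure (RMC) of Naghnaeian and Del Vecchio closes the first
$n$ moment equations of the Chemical Master Equation with the affine function of
least worst-case error. This function is chosen without regard to the reactions,
and we ask whether the resulting linear system is stable. Consider one species
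with count in $\{0,\dots,U\}$ and polynomial propensities of degree at most two.
If neither extreme state is absorbing, we prove that the RMC is exponentially
stable at all orders up to a rate-dependent multiple of $\sqrt U$. One explicit
Lyapunov function serves all such networks, even when the rates vary in time
within fixed bounds. For constant rates and orders of this size, the error in
each fixed scaled moment decays geometrically in $n$, uniformly in time and in
$U$. For the mean, no closure has a better geometric rate as $U\to\infty$. For
constant rates and every $n<U$, we exclude positive real eigenvalues and, for
irreducible chains, bound the steady-state error explicitly. With two species
stability can fail: for every $n\ge2$ we give an irreducible bimolecular network
whose entrywise optimal closure is unstable for all $U>n$.
\end{abstract}

\section{Introduction}

The Chemical Master Equation (CME) describes the distribution of the molecule
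counts in a well-mixed reaction network. It is usually too large to solve, so one
often follows only its first $n$ moments. When the network has bimolecular
reactions, their equations generally involve the moments of order $n+1$. A Moment
Closure Function (MCF) replaces these by a function of the first $n$.

The closed system need not inherit the stability of the CME. Schnoerr,
Sanguinetti and Grima \cite{ssg14,ssg15} found numerically that common closures
can diverge, oscillate or acquire several equilibria. In the examples of
\cite{ssg14}, the closure is valid only above a critical molecule number, which
tends to grow with the order. Convergence has been studied for Poisson--Charlier
closures of birth--death processes \cite{ep}, and proved on finite horizons for
closures of diffusions on the torus \cite{bal}. For deterministic systems, the
error bounds for Carleman truncation in \cite{fp,bc} need a limited horizon or a
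small nonlinearity. Optimization methods \cite{ghu,db} give rigorous bounds on the
moments, but not a closed system.

Naghnaeian and Del Vecchio \cite{nd} proposed the Robust Moment Closure (RMC),
whose MCF minimizes the worst-case error over all distributions. They proved that
an affine MCF attains this minimum. They also bounded the trajectory error by the
closure error times an induced norm of the closed system. That norm is not
estimated in \cite{nd}, and it can grow exponentially with the horizon if the
closed system is unstable. The MCF depends on the state space alone, so its design
gives no evident reason to expect stability.

We show that there is such a reason when the network is bimolecular and has one
independent species. For large copy numbers the RMC is close to a truncated
Chebyshev expansion. The Chebyshev polynomials are orthogonal for an energy that
every inward-pointing quadratic vector field dissipates. We use this to prove
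stability for $U\ge Cn^2$, where $U$ is the maximal count, $C$ depends on a ratio
of rates, and the extreme states are assumed not to be absorbing
(Theorem~\ref{thm:stab}). We know of no earlier stability guarantee of this kind
for a closure of arbitrary order. For constant rates, a second argument excludes
positive real eigenvalues at every order and bounds the steady-state error of
irreducible chains (Theorem~\ref{thm:all}). Together the two give error bounds on
the infinite horizon, again for $U\ge Cn^2$, with a geometric rate that is optimal
for the mean as $U\to\infty$ (Theorem~\ref{thm:err}). Finally, a second species
with only two states can make the entrywise optimal closure unstable
(Theorem~\ref{thm:two}). All proofs are collected in the Appendix.

Several ingredients are classical. In one variable the RMC is a discrete form of
the Lanczos tau method \cite{lanczos}. The stability of Chebyshev methods for
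differential equations is studied, for instance, in \cite{gottlieb,cw}. Our energy
is the $H^{1/2}$ seminorm, whose M\"obius invariance is well known \cite{ns}. The
scale $U\sim n^2$ for polynomials on a grid goes back to \cite{ez}. The binomial
transform used for Theorem~\ref{thm:all} is a finite version of the Poisson
representation \cite{gc}.

\section{Preliminaries}

We write $\cP_n$ for the real polynomials of degree at most $n$, $T_k$ for the
Chebyshev polynomials, and $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$.
For polynomials $p=\sum p_kT_k$ and $q=\sum q_kT_k$, let
\[
\ip pq=\sum_{k\ge1}kp_kq_k,\qquad |p|_*=\ip pp^{1/2},\qquad
\sigma_\pm(p)=\sum_{k\ge1}(\pm1)^kkp_k .
\]

\begin{lemma}\label{lem:parts}
For $v\in\cP_2$ and all polynomials $p,q$,
\[
\ip{vp'}{q}+\ip{p}{vq'}=v(1)\,\sigma_+(p)\sigma_+(q)-v(-1)\,\sigma_-(p)\sigma_-(q).
\]
\end{lemma}

Except in Section~\ref{sec:two}, we work in the setting of \cite{nd} with one
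species.

\begin{assumption}\label{as:1}
The count $s$ lies in $\{0,\dots,U\}$, where $U\ge2$. Each propensity is a
polynomial in $s$ of degree at most two. It is nonnegative on this set and
vanishes at the states from which the reaction would leave the set.
\end{assumption}

A jump of size three or more would have a propensity with three zeros, so it
cannot occur. Factoring out the forced zeros of the others shows that the total
propensities $a_\gamma$ of the jumps $\gamma=\pm1,\pm2$ are given by
\begin{equation}\label{eq:rates}
\begin{aligned}
(U-1)a_{1}&=(U-s)\,[k_1(U-1-s)+k_2s], &\quad (U-1)a_{2}&=k_5(U-s)(U-1-s),\\
(U-1)a_{-1}&=s\,[k_3(U-s)+k_4(s-1)], & (U-1)a_{-2}&=k_6\,s(s-1),
\end{aligned}
\end{equation}
with $k_1,\dots,k_6\ge0$. These rates may be piecewise continuous functions of
time. The class consists of all first- and second-order conversions between two
forms of a molecule with conserved total $U$. Keeping the $k_i$ fixed as $U$ grows
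is the classical volume scaling. Put
\[
\delta_-=k_1+2k_5,\qquad \delta_+=k_4+2k_6,\qquad
\kappa=\delta_--\delta_+-k_2+k_3 .
\]

\begin{assumption}\label{as:2}
There are $R,\delta>0$ such that $k_i(t)\le R$ and $\delta_\pm(t)\ge\delta$ for
all $i$ and $t$.
\end{assumption}

For constant rates we take $\delta=\min(\delta_-,\delta_+)$.
Assumption~\ref{as:2} then says that neither $0$ nor $U$ is absorbing, which is
true of every irreducible chain.

\section{Basic Setup}

Let $\mu_i=\mathbb E[s^i]$ and $E_n=[\mu_1,\dots,\mu_n]^T$, where $1\le n<U$. The
CME gives $\dot E_n=AE_n+b\mu_{n+1}+r$. The RMC chooses $K,K_0$ to minimize the
supremum of $|\mu_{n+1}-KE_n-K_0|$ over all distributions. Its closed system is
\begin{equation}\label{eq:closed}
\dot\nu=(A+bK)\nu+bK_0+r,\qquad \nu(0)=E_n(0).
\end{equation}

We restate this in terms of polynomials. Set $N=n+1$, $h=2/U$ and $x=hs-1$. The
states form a grid $G\subset[-1,1]$, with maximum norm $\|\cdot\|_G$. The
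generator of the chain acts on polynomials by
\begin{equation}\label{eq:L}
Lp=\sum_\gamma a_\gamma\,[p(x+\gamma h)-p(x)]
=\sum_{j\ge1}\frac{h^{j-1}}{j!}\,g_j\,p^{(j)},\qquad
g_j=h\sum_\gamma\gamma^ja_\gamma\in\cP_2 .
\end{equation}
In particular, $L\cP_n\subset\cP_N$. The deterministic rate equation is
$\dot x=f(x)$, with
\begin{equation}\label{eq:f}
f(x)=\delta_-(1-x)-\delta_+(1+x)+\tfrac\kappa2(x^2-1).
\end{equation}
The exact drift $g_1$ is given by the same formula with $\kappa U/(U-1)$ in place
of $\kappa$. If $\kappa=0$, then $L\cP_n\subset\cP_n$ and \eqref{eq:closed} is
exact.

Let $\omega\in\cP_N$ have the largest coefficient of $x^N$ subject to
$\|\omega\|_G\le1$. By the alternation theorem \cite{cheney}, $\omega$ is unique,
and there are grid points
\begin{equation}\label{eq:alt}
y_0>y_1>\dots>y_N\quad\text{with}\quad\omega(y_j)=(-1)^j .
\end{equation}
For $p\in\cP_n$, define $L_np=Lp-\tau(p)\omega$, where the number $\tau(p)$ is
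chosen so that $L_np\in\cP_n$. We identify a vector $\nu$ with the linear
functional on $\cP_n$ given by $\nu(1)=1$ and $\nu(s^i)=\nu_i$.

\begin{proposition}\label{prop}
The RMC is the rule $\mathbb E[\omega(x)]=0$, and \eqref{eq:closed} reads
$\frac{d}{dt}\nu(p)=\nu(L_np)$ for $p\in\cP_n$. The eigenvalues of $A+bK$ are
those of $L_n$ on $\cP_n$ modulo constants.
\end{proposition}

\section{Stability of the Robust Moment Closure}

The difference $e$ of two solutions of the closed equation satisfies
$\dot e=(A+bK)e$. It is a functional on $\cP_n$ that vanishes on constants. Define
\[
\cV(e)=\sum_{k=1}^n\frac{e(T_k)^2}{k}.
\]
Since $\sum_{k\ge1}T_k(x)T_k(y)/k=-\frac12\log(2|x-y|)$, this positive definite
form is a truncated logarithmic energy. It does not involve the rates.

\begin{theorem}\label{thm:stab}
There are absolute constants $C_0,c_0>0$ with the following property. If
Assumptions~\ref{as:1} and \ref{as:2} hold and
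\begin{equation}\label{eq:range}
U\ge C_0\,(R/\delta)\,n^2,
\end{equation}
then every solution of $\dot e=(A(t)+b(t)K)e$ satisfies
\[
\frac{d}{dt}\cV(e)\le-\frac{c_0\delta}{U}\,\cV(e).
\]
In particular, for constant rates, $A+bK$ is Hurwitz.
\end{theorem}

The drift dissipates $\cV$ by Lemma~\ref{lem:parts}, but only through the two
functionals $\sigma_\pm$. The noise supplies the remaining dissipation. The main
work is to show that these two effects dominate the difference between $\omega$
and $T_N$.

\begin{remark}
The condition $\delta>0$ cannot simply be dropped. Suppose that only $k_2$ is
nonzero and $n=1$. The RMC replaces $\mathbb E[x^2]$ by a constant smaller than
one, so the approximate mean grows linearly without bound.
\end{remark}

\subsection{Arbitrary Orders and Copy Numbers}

Outside the range \eqref{eq:range} we no longer compare $\omega$ with $T_N$, but
the alternation \eqref{eq:alt} still holds. We combine it with a second solution
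of the stationary moment equations, represented by a positive measure outside the
physical interval.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{as:1} hold with constant rates, and let $1\le n<U$.

(a) The matrix $A+bK$ has no positive real eigenvalue.

(b) If the chain is irreducible, then $A+bK$ is invertible. If moreover
$\kappa\ne0$, the equilibrium $\nu^*$ of \eqref{eq:closed} and the stationary
moments $\mu^*$ satisfy
\[
\frac{|\nu_i^*-\mu_i^*|}{U^i}\le\frac{2}{\alpha^{\,n+1-i}-1}
\quad(1\le i\le n),\qquad \alpha=\sqrt{1+4\delta/|\kappa|}.
\]
\end{theorem}

\subsection{Error on the Infinite Horizon}

Fix constant rates with $\delta>0$ and $\kappa\neq0$. Since $f(-1)>0>f(1)$, the
quadratic $f$ has one root $\xi_0\in(-1,1)$ and one root $\xi_*$ with $|\xi_*|>1$.
The second root determines the accuracy, through
\[
\varrho=|\xi_*|+\sqrt{\xi_*^2-1}.
\]
Any closure predicts $\mu_1(t)$ from $E_n(0)$. Its worst-case scaled error is
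therefore at least
\[
\mathcal E_n(U)=\sup_{t\ge0}\ \inf_{\phi}\ \sup_{P(0)}\
\frac{|\mu_1(t)-\phi(E_n(0))|}{U}.
\]
Here $P(0)$ is the initial distribution. The function $\phi$ is arbitrary and may
depend on $t$ and on the network.

\begin{theorem}\label{thm:err}
Fix constant rates in \eqref{eq:rates} with $\delta>0$ and $\kappa\ne0$, and let
$1<\varrho_1<\varrho<\varrho_2$.

(a) For each $i\ge1$ there is $C$, depending only on the rates, $i$ and
$\varrho_1$, such that for all $n\ge i$, all $U\ge Cn^2$ and all initial
distributions,
\[
\sup_{t\ge0}\frac{|\nu_i(t)-\mu_i(t)|}{U^i}\le C\varrho_1^{-n}.
\]

(b) There is $c>0$ such that
$\liminf_{U\to\infty}\mathcal E_n(U)\ge c\varrho_2^{-n}$ for all $n\ge1$.
\end{theorem}

For these networks, the optimality proved in \cite{nd} for the closure error thus
extends to the geometric rate of the trajectory error in the mean. The
nonlinearity is not required to be small.

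\subsection{One Species versus Two}\label{sec:two}

Now let the state be $(z,s)\in\{0,1\}\times\{0,\dots,U\}$, where $z$ may be read
as the state of a gene. As $z^2=z$, we list each moment only once. Two moments
must then be closed, those of $s^{n+1}$ and $zs^n$. We call an affine MCF
\emph{entrywise optimal} if it minimizes the worst-case error of each. Such an MCF
solves the linear program of \cite{nd}, which minimizes the larger of the two
errors.

Consider the transitions and propensities
\begin{equation}\label{eq:ex}
\begin{aligned}
s\to s-1&:\ \ s(U-s)/U+\epsilon s, &\qquad s\to s+1&:\ \ \epsilon(U-s),\\
z\to z-1&:\ \ \beta zs/U+\epsilon z, & z\to z+1&:\ \ \epsilon(1-z).
\end{aligned}
\end{equation}
This network is bimolecular, and it is irreducible for $\epsilon>0$.

\begin{theorem}\label{thm:two}
Let $n\ge2$. Take $\beta=1/2$ if $n$ is even and $\beta=3/2$ if $n$ is odd. There
are $\epsilon,\lambda_0>0$, depending only on $n$, such that the following holds
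for every $U>n$. The entrywise optimal MCF is unique, and the closed system that
it gives for \eqref{eq:ex} has a real eigenvalue $\lambda\ge\lambda_0$. For some
deterministic initial state, the approximate moments grow exponentially.
\end{theorem}

\section{Conclusion}

We asked whether the worst-case optimal affine closure gives a stable system. For
one-species bimolecular networks whose extreme states are not absorbing, it does
so at all orders up to a multiple of $\sqrt U$. With constant rates, it also
tracks the mean for all time at the best geometric rate available as $U\to\infty$.
With two species, entrywise optimality does not ensure stability at any order
$n\ge2$. Two questions are not settled here. For one species outside the range
\eqref{eq:range}, we have not excluded unstable eigenvalues that are not real. For
two species, we have not determined whether the linear program of \cite{nd} always
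has some other solution that is stable.

\section*{APPENDIX}

We use the inequalities of Markov, $\|p'\|_\infty\le m^2\|p\|_\infty$ for
$p\in\cP_m$, and Bernstein, $\max|F'|\le m\max|F|$ for trigonometric polynomials
of degree at most $m$ \cite{cheney}.

\subsection*{Proof of Lemma \ref{lem:parts}}

Both sides vanish if $p$ or $q$ is constant, so take $p=T_j$ and $q=T_k$ with
$j,k\ge1$. Up to additive constants,
\[
T_j'=2j(T_{j-1}+T_{j-3}+\cdots),\quad
xT_j'=jT_j+2j(T_{j-2}+T_{j-4}+\cdots),\quad
(1-x^2)T_j'=\tfrac j2(T_{j-1}-T_{j+1}).
\]
For $v=1$, $x$ and $1-x^2$, the left side is therefore $jk(1-(-1)^{j+k})$,
$jk(1+(-1)^{j+k})$ and $0$, respectively. These are also the values of the right
side.

\subsection*{Proof of Proposition \ref{prop}}

The error of an affine MCF is the expectation of a monic polynomial in $s$ of
degree $N$. Its worst case is the maximum modulus of that polynomial on the
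states, so the minimizer is a multiple of $\omega$. Setting $\mathbb E[\omega]=0$
in $\frac{d}{dt}\mathbb E[p]=\mathbb E[L_np]+\tau(p)\mathbb E[\omega]$ gives the
closed equation. Since $L_n1=0$, its homogeneous part is the transpose of $L_n$
modulo constants.

\subsection*{Proof of Theorem \ref{thm:stab}}

In this proof $C$ denotes absolute constants. Let $\eta=hN^2$ and
$\theta_j=j\pi/N$, and let $\hat\jmath$ be the distance from $j$ to $N\mathbb Z$.
We first compare $\omega$ with $T_N$.

\begin{lemma}\label{lem:omega}
If $\eta$ is below a suitable absolute constant, then $\|\omega\|_\infty\le2$, and
the numbers $\varepsilon_j=(-1)^j\omega(\cos\theta_j)-1$ satisfy
$\varepsilon_0=\varepsilon_N=0$ and $|\varepsilon_j|\le\eta^2/\hat\jmath^{\,2}$
for $0<j<N$.
\end{lemma}

\emph{Proof.} On each cell of the grid, linear interpolation gives
\begin{equation}\label{eq:cell}
|\omega|\le1+\tfrac{h^2}{8}\max_{\rm cell}|\omega''| .
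\end{equation}
By Markov's inequality, $\|\omega\|_\infty\le1+\eta^2\|\omega\|_\infty/8$, so
$\|\omega\|_\infty\le2$. Put $F(\theta)=\omega(\cos\theta)$. Then
$(1-x^2)\omega''=F''+x\omega'$ has modulus at most $4N^2$. For $0<j<N$, on the
cell containing $\cos\theta_j$ we have
$1-x^2\ge\sin^2\theta_j-2h\ge2\hat\jmath^{\,2}/N^2$. Using \eqref{eq:cell} and
$\pm1\in G$, we get
\begin{equation}\label{eq:up}
\varepsilon_j\le\frac{\eta^2}{4\hat\jmath^{\,2}}\quad(0<j<N),\qquad
\varepsilon_0,\varepsilon_N\le0 .
\end{equation}

For the rest of this lemma, indices run modulo $2N$ and $|i-j|$ is the cyclic
distance. The coefficient of $T_N$ in $\omega$ is
$1+\frac1{2N}\sum_i\varepsilon_i$. It is at least one, because $\|T_N\|_G\le1$.
Together with \eqref{eq:up}, this gives $\sum_i|\varepsilon_i|\le C\eta^2$.
Trigonometric interpolation yields
\[
Z(\theta):=F(\theta)-\cos N\theta=\sum_i(-1)^i\varepsilon_iJ(\theta-\theta_i),
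\qquad J(\theta)=\frac{\sin N\theta\,\cot(\theta/2)}{2N}.
\]
Here $|J|\le1$, $J'(0)=0$, and $|J'(\theta_j-\theta_i)|\le N/|i-j|$ for $i\ne j$.
Hence
\begin{equation}\label{eq:Z}
\max|Z|\le C\eta^2,\qquad
\zeta_j:=\frac{|Z'(\theta_j)|}{N}\le\sum_{i\ne j}\frac{|\varepsilon_i|}{|i-j|}.
\end{equation}

We may assume $\max|Z|\le3/10$. On the interval $|\theta-\theta_j|\le\pi/(2N)$ we
then have $(-1)^jF>-1$. Consecutive alternation points, taken in the variable
$\theta\in[0,\pi]$, therefore lie in different intervals. There are $N+1$ points
and $N+1$ intervals. So for each $0\le j\le N$ there is $|t|\le\pi/2$ with
$(-1)^jF(\theta_j+t/N)=1$. We have $\cos t\le1-2t^2/5$, and $|Z''|\le3N^2/10$ by
Bernstein's inequality. Taylor's formula gives
\[
0\le\varepsilon_j+|t|\zeta_j-t^2/4\le\varepsilon_j+\zeta_j^2 .
\]
Since $Z$ is a cosine polynomial, $\zeta_0=\zeta_N=0$. Thus
$\varepsilon_0=\varepsilon_N=0$.

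Let $X=\max_j\hat\jmath^{\,2}|\varepsilon_j|$. For $0<j<N$, \eqref{eq:Z} and the
Cauchy--Schwarz inequality give
\[
\zeta_j^2\le\sum_i|\varepsilon_i|\sum_{i\ne j}\frac{|\varepsilon_i|}{|i-j|^2}
\le C\eta^2X\sum_{i\ne0,N,j}\frac1{\hat\imath^{\,2}|i-j|^2}
\le\frac{C\eta^2X}{\hat\jmath^{\,2}},
\]
because $\max(\hat\imath,|i-j|)\ge\hat\jmath/2$. Hence $X\le\eta^2/4+C\eta^2X$,
which proves the lemma. \hfill$\square$

\medskip
We have $\delta\le3R$, and \eqref{eq:range} gives $\eta\le8\delta/(C_0R)$. So both
$\eta$ and $R\eta/\delta$ can be made as small as needed. Fix
$p=\sum p_kT_k\in\cP_n$, write $p'=\sum d_kT_k$, and put
\[
B=(\sigma_+(p)^2+\sigma_-(p)^2)^{1/2},\qquad D=|p'|_* .
\]
The relations $2p_1=2d_0-d_2$ and $2kp_k=d_{k-1}-d_{k+1}$ for $k\ge2$ give
\begin{equation}\label{eq:Lam}
\Lambda(\theta):=\sum_kkp_k\cos k\theta
=d_0\cos\theta+\frac{d_1}2-\sin\theta\sum_{k\ge1}d_k\sin k\theta .
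\end{equation}
Thus $\sigma_\pm(p)=\pm d_0+d_1/2$, and $|d_0|+|d_1|/2\le B$. The same relations,
and the recurrence for $xT_k$, now give
\begin{equation}\label{eq:el1}
|p|_*\le C(B+D),\qquad n|p_n|\le CN^{-1/2}(B+D),\qquad
|vp'|_*\le C\|v\|_\infty(B+D)\quad(v\in\cP_2).
\end{equation}
For $q\in\cP_n$ we have $\sum k|q_k|\le n|q|_*$. Each Chebyshev coefficient of
$q'$ is at most twice this sum in modulus, so
\begin{equation}\label{eq:el2}
|\sigma_\pm(q)|\le n|q|_*,\qquad |q'|_*\le2n^2|q|_* .
\end{equation}
Also $\|g_j\|_\infty\le C2^jR$. We estimate $\ip{L_np}{p}$ term by term, using
\eqref{eq:L}.

\emph{Drift.} Since $g_1(\pm1)=\mp2\delta_\pm$, Lemma~\ref{lem:parts} gives
\begin{equation}\label{eq:t1}
\ip{g_1p'}{p}\le-\delta B^2 .
\end{equation}

\emph{Noise.} With $y=(1+x)/2$, \eqref{eq:rates} gives
$g_2\ge2\delta[(1-y)^2+y^2]-CRh\ge\delta/2$ on $[-1,1]$. By the theorem of
Luk\'acs \cite[Thm.~1.21.1]{szego}, $g_2-\delta/2=u^2+a(1-x^2)$ for some
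$u\in\cP_1$ and $a\ge0$. Evaluation at $\pm1$ and $0$ gives
$\|u\|_\infty^2,a\le CR$. Then
\[
g_2p''=\tfrac\delta2p''+u(up')'+a[(1-x^2)p''-xp']+(ax-uu')p' .
\]
For $v\in\cP_1$ and $q=vp'$, Lemma~\ref{lem:parts} and \eqref{eq:el2} give
\[
\ip{vq'}{p}\le-|q|_*^2+2\|v\|_\infty n|q|_*B
\le-\tfrac12|q|_*^2+2\|v\|_\infty^2n^2B^2 .
\]
Apply this with $v=1$ and $v=u$ to the first two terms. The third term contributes
$-a\sum k^3p_k^2\le0$. The fourth contributes at most $CRB^2$, by
Lemma~\ref{lem:parts}. Therefore
\begin{equation}\label{eq:t2}
\tfrac h2\ip{g_2p''}{p}\le-\tfrac\delta8hD^2+CR\eta B^2 .
\end{equation}

\emph{Higher derivatives.} For $j\ge3$, \eqref{eq:el2} gives
$|p^{(j-1)}|_*\le(2n^2)^{j-2}D$. By Lemma~\ref{lem:parts}, \eqref{eq:el1} and
\eqref{eq:el2},
\[
|\ip{g_jp^{(j)}}{p}|\le C2^jR\,(2n^2)^{j-2}D\,(D+nB).
\]
Summing and using $hn^2\le\eta\le1$, we obtain
\begin{equation}\label{eq:t3}
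\sum_{j\ge3}\frac{h^{j-1}}{j!}|\ip{g_jp^{(j)}}{p}|
\le CR\eta\,hD(D+nB)\le CR\eta\,(B^2+hD^2).
\end{equation}

\emph{Closure.} Only $g_1p'$ contributes to the coefficient of $x^N$ in $Lp$, and
the leading coefficient of $\omega$ is at least $2^n$. Hence
\[
|\tau(p)|\le CRn|p_n|\le CRN^{-1/2}(B+D).
\]
Next, $\ip{\omega}{p}=\ip{\omega-T_N}{p}=\frac2\pi\int_0^\pi Z\Lambda\,d\theta$.
The trapezoidal rule with nodes $\theta_j$ is exact for cosine polynomials of
degree less than $2N$, so
\[
\ip{\omega}{p}=\frac2N\sum_{0<j<N}(-1)^j\varepsilon_j\Lambda(\theta_j).
\]
By \eqref{eq:Lam} and the Cauchy--Schwarz inequality,
$|\Lambda(\theta_j)|\le B+\pi\hat\jmath N^{-1}(1+\log N)^{1/2}D$.
Lemma~\ref{lem:omega} and $\eta^2=\eta hN^2$ give
\[
|\ip{\omega}{p}|\le C\eta h\,[NB+(1+\log N)^{3/2}D].
\]
Since $(1+\log N)^{3/2}\le CN^{1/2}$ and $hN\le1$, it follows that
\begin{equation}\label{eq:t4}
|\tau(p)\ip{\omega}{p}|\le CR\eta h\,(B+D)(N^{1/2}B+D)\le CR\eta\,(B^2+hD^2).
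\end{equation}

Add \eqref{eq:t1}--\eqref{eq:t4} and take $C_0$ large. With \eqref{eq:el1}, we get
\begin{equation}\label{eq:diss}
\ip{L_np}{p}\le-\frac\delta{16}(B^2+hD^2)\le-\frac{c_0\delta}{2U}|p|_*^2
\end{equation}
for an absolute $c_0>0$ and at every time. Finally, let
$p=\sum_{k=1}^ne(T_k)T_k/k$. Then $e(q)=\ip qp$ on $\cP_n$ and $\cV(e)=|p|_*^2$.
Hence $\frac{d}{dt}\cV(e)=2e(L_np)=2\ip{L_np}{p}$, and the theorem follows.

\subsection*{Proof of Theorem \ref{thm:all}}

Regard $x$ as the average of $U$ spins $\chi_1,\dots,\chi_U\in\{\pm1\}$. For
$0\le j\le U$, let $Q_j$ be the average of all products of $j$ distinct spins.
This Krawtchouk polynomial has degree $j$ in $x$, and $\|Q_j\|_G\le1$. For
$p\in\cP_U$, let $\cB p(\xi)$ be the expectation of $p(x)$ when the spins are
independent with mean $\xi$. It is a polynomial in $\xi$, which we use on the whole
real line, and $\cB Q_j=\xi^j$.

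Call $v\in\cP_N$ \emph{alternating} if it has strictly alternating signs at some
$N+1$ grid points and is positive at the rightmost of them.

\begin{lemma}\label{lem:ghost}
Suppose that all $k_i>0$ and $\kappa>0$. There is a probability measure
$\mathfrak m$ on $(1,\infty)$, with finite moments up to order $U$, such that
$\ell(p)=\int\cB p\,d\mathfrak m$ has the following properties.

(i) $\ell(Lp)=0$ for all $p\in\cP_{U-1}$.

(ii) $\ell(v)>0$ for every alternating $v\in\cP_N$.
\end{lemma}

\emph{Proof.} The chain is obtained by letting each pair of spins react, with
generator $\mathcal G/(U-1)$. Under $\mathcal G$, the pair $(-,-)$ moves to each
mixed pair at rate $k_1$ and to $(+,+)$ at rate $2k_5$. The pair $(+,+)$ moves to
each mixed pair at rate $k_4$ and to $(-,-)$ at rate $2k_6$. A mixed pair moves to
$(+,+)$ at rate $k_2$ and to $(-,-)$ at rate $k_3$. For independent spins of mean
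$\xi$, we find $\mathbb E[\mathcal G\chi_1]=f(\xi)$ and
$\mathbb E[\mathcal G(\chi_1\chi_2)]=-2\psi(\xi)$, where
\[
2\psi(\xi)=k_1(1-\xi)^2+(k_2+k_3)(\xi^2-1)+k_4(1+\xi)^2 .
\]
Counting the pairs with one or two members in a given set of $j$ spins gives
\[
(U-1)\,\cB LQ_j=j(U-j)f\xi^{j-1}-j(j-1)\psi\,\xi^{j-2}.
\]
Consequently, for $p\in\cP_{U-1}$,
\begin{equation}\label{eq:inter}
\cB Lp=f\,(\cB p)'-H\,(\cB p)'',\qquad H=\frac{\xi f+\psi}{U-1}.
\end{equation}

The cubic $H$ has a positive leading coefficient, and $(U-1)H(1)=-4k_6<0$. Its
largest real root $\xi_1$ thus exceeds one, and
$f(\xi_1)=-\psi(\xi_1)/\xi_1<0$. On $(\xi_1,\infty)$, let $w>0$ solve $w'=-fw/H$.
Near $\xi_1$, the function $-f/H$ is positive and not integrable, so $w\to0$
there. Also $w/H=-w'/f$ is integrable near $\xi_1$. At infinity,
$f/H=(U-1)/\xi+O(\xi^{-2})$, so $w=O(\xi^{1-U})$ and $w/H=O(\xi^{-U-2})$.

Let $\mathfrak m$ have density proportional to $w/H$. Its moments up to order $U$
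are finite. By \eqref{eq:inter}, $(\cB Lp)\,w/H=-(w\,(\cB p)')'$. Since
$\deg(\cB p)'\le U-2$, both boundary terms vanish on integration. This proves (i).

For (ii), view $v$ as a polynomial in $s$, and let $\nabla v(s)=v(s)-v(s-1)$. The
binomial theorem gives
\[
\cB v(\xi)=\sum_{j=0}^N\binom Uj\Big(\frac{\xi-1}2\Big)^j\,\nabla^jv(U).
\]
All $N$ zeros of $v$ lie to the left of its last alternation point, so $v(U)>0$.
Summing $\nabla v$ between consecutive alternation points shows that it has
strictly alternating signs at $N$ integers not exceeding $U$, the last sign being
positive. Its degree is $N-1$. By induction, $\nabla^jv(U)>0$ for all $j\le N$.
Hence $\cB v>0$ on $(1,\infty)$. \hfill$\square$

\medskip
It follows that, for arbitrary rates $k_i\ge0$,
\begin{equation}\label{eq:noalt}
\text{there is no $p\in\cP_n$ for which $Lp$ or $-Lp$ is alternating.}
\end{equation}
Indeed, strict alternation survives small changes of the rates, so we may assume
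that all $k_i>0$ and $\kappa\ne0$. The reflection $s\mapsto U-s$ changes the sign
of $\kappa$, so we may assume $\kappa>0$. Then (i) and (ii) exclude such a $p$.

\emph{Part (a).} Suppose that $\lambda>0$ is an eigenvalue. After adding a
constant to an eigenvector, we have a nonconstant $p\in\cP_n$ with
$(\lambda-L)p=-\tau(p)\omega$. On the grid, $\Pi=\lambda(\lambda-L)^{-1}$ exists
and is a stochastic matrix with positive diagonal. So $\tau(p)\ne0$, and we can
scale $p$ to obtain
\[
p=\Pi\omega,\qquad Lp=\lambda(p-\omega).
\]
Thus $\|p\|_G\le1$, and $|p(y)|=1$ at a grid point forces $\omega(y)=p(y)$. By
\eqref{eq:alt}, $(-1)^jLp(y_j)\le0$, with equality only if $p(y_j)=(-1)^j$.

In the case of equality, we claim that $(-1)^jp<1$ at some grid neighbor of $y_j$.
Otherwise $\omega=(-1)^j$ at $y_j$ and at all its neighbors. The $N$ simple zeros
of $\omega$ divide the line into $N+1$ intervals, each containing one of the points
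\eqref{eq:alt}. So these neighbors lie in the same interval as $y_j$. But $\omega$
takes a value at most twice on a bounded interval of this kind, where it has one
critical point. On an unbounded one it is strictly monotone, which covers
$y_j=\pm1$. This proves the claim.

Let $L^0$ be the generator with $a_1=U-s$ and $a_{-1}=s$. By the claim,
$(-1)^jL^0p(y_j)<0$ whenever $Lp(y_j)=0$. Hence $-(L+\epsilon L^0)p$ is
alternating for small $\epsilon>0$. This contradicts \eqref{eq:noalt} for the
network with generator $L+\epsilon L^0$.

\emph{Part (b).} Let $\pi$ denote the stationary expectation. Irreducibility gives
$|\pi(\omega)|<1$. If zero were an eigenvalue, some nonconstant $p\in\cP_n$ would
have $L_np$ constant. Applying $\pi$ gives $Lp=\tau(p)(\omega-\pi(\omega))$. If
$\tau(p)\ne0$, this contradicts \eqref{eq:noalt}. If $\tau(p)=0$, it contradicts
irreducibility. So $A+bK$ is invertible.

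Extend $\nu^*$ to $\cP_N$ by $\nu^*(\omega)=0$. We prove that, for $\kappa\ne0$,
\begin{equation}\label{eq:nu}
|\nu^*(Q_j)-\pi(Q_j)|\le\frac2{\alpha^{N-j}-1}\quad(1\le j\le n),\qquad
|\nu^*(q)|\le\frac{2\alpha^2}{\alpha^2-1}\|q\|_G\quad(q\in\cP_n).
\end{equation}
Both $\pi$ and $\nu^*$ are continuous in the rates at an irreducible network. By
this and by reflection, we may assume the hypotheses of Lemma~\ref{lem:ghost}. If
$q\in\cP_N$ and $\|q\|_G<1$, then $\omega\pm q$ are alternating. Hence
\begin{equation}\label{eq:ext}
|\ell(q)|\le\ell(\omega)\|q\|_G\qquad(q\in\cP_N).
\end{equation}
Let $M_j=\ell(Q_j)=\int\xi^jd\mathfrak m\ge1$. From
$\int f\,d\mathfrak m=\ell(Lx)=0$ and \eqref{eq:f},
\[
\tfrac\kappa2(M_2-1)=\delta_-(M_1-1)+\delta_+(M_1+1)\ge2\delta,
\]
so $M_2\ge\alpha^2$. The moments are log-convex, so
$M_{j+1}/M_j\ge M_2/M_1\ge\sqrt{M_2}\ge\alpha$ for $1\le j<N$. By \eqref{eq:ext},
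$\ell(\omega)\ge M_N\ge\alpha^2>1$. Now
\[
\nu^*=\pi-\frac{\pi(\omega)}{\ell(\omega)-\pi(\omega)}\,(\ell-\pi),
\]
because the right side maps $1$ to $1$ and annihilates $\omega$ and $L\cP_n$. This
gives
\[
|\nu^*(Q_j)-\pi(Q_j)|\le\frac{M_j+1}{M_N-1}\le\frac{2M_j}{M_j\alpha^{N-j}-1},
\qquad
|\nu^*(q)|\le\Big(1+\frac{\ell(\omega)+1}{\ell(\omega)-1}\Big)\|q\|_G,
\]
and \eqref{eq:nu} follows. Finally, expanding
$(s/U)^i=\big(\frac1{2U}\sum_l(1+\chi_l)\big)^i$ shows that it is a convex
combination of $Q_0=1,Q_1,\dots,Q_i$. This yields the stated bound.

\subsection*{Proof of Theorem \ref{thm:err}}

\emph{Part (a).} Constants may now depend on the rates, $i$ and $\varrho_1$. We
first show that, under \eqref{eq:range},
\begin{equation}\label{eq:semi}
\|e^{tL_n}p\|_\infty\le Cn\|p\|_\infty\qquad(p\in\cP_n,\ t\ge0).
\end{equation}
By continuity we may assume that all $k_i>0$. Let $q=e^{tL_n}p$, with constant
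Chebyshev coefficient $q_0$. By \eqref{eq:diss} and Parseval's identity,
\[
\|q-q_0\|_\infty\le\sqrt n\,|q|_*\le\sqrt n\,|p|_*\le\sqrt2\,n\|p\|_\infty .
\]
Since $\nu^*(q)=\nu^*(p)$, we have $q_0=\nu^*(p)-\nu^*(q-q_0)$. The second bound in
\eqref{eq:nu} now gives \eqref{eq:semi}.

Next we construct an approximate solution of both the exact and the closed
equation. Choose $1<\rho<|\xi_*|$ with
$\varrho_0:=\rho+\sqrt{\rho^2-1}>\varrho_1$. Let $m$ be a fixed integer multiple of
$n$ with $\rho^{-m}\le\varrho_0^{-n}$. Taking $U\ge Cn^2$ makes $hm^2$ as small as
needed. Let $v(t)=\sum_{k\le m}v_k(t)x^k$ start from $v(0)=((1+x)/2)^i$, and let
$\dot v$ be $Lv$ with its $x^{m+1}$ term deleted. Put $Y=\sum_kk\rho^{2k}v_k^2$.
Writing $\operatorname{av}$ for the average over the circle $|x|=\rho$, we have
\[
\tfrac12\dot Y=\operatorname{Re}\operatorname{av}\big(Lv\cdot\overline{xv'}\big),
\qquad \operatorname{av}|xv'|^2=\sum_kk^2\rho^{2k}v_k^2\in[Y,mY].
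\]
On this circle, $\operatorname{Re}(f(x)/x)$ is an affine function of
$\operatorname{Re}x$. It is negative at $x=\pm\rho$, because $f$ has no root with
$1\le|x|\le\rho$. So it is at most $-2\lambda$ for some fixed $\lambda>0$.
Moreover, $g_1=f+O(h)$ and
$\operatorname{av}|v^{(j)}|^2\le m^{2(j-1)}\operatorname{av}|v'|^2$. By
\eqref{eq:L},
\[
\tfrac12\dot Y\le(-2\lambda+Chm)\operatorname{av}|xv'|^2\le-\lambda Y,
\qquad \operatorname{av}|\dot v|^2\le CmY .
\]
Thus $Y\le Ce^{-2\lambda t}$. By the Cauchy--Schwarz inequality, $v-v_0$ and
$\dot v$ are bounded by $Cme^{-\lambda t}$ on the disc $|x|\le\rho$.

This disc contains the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho_0$.
A polynomial bounded by $M$ on that ellipse has $k$th Chebyshev coefficient at most
$2M\varrho_0^{-k}$ in modulus \cite[Thm.~8.1]{tref}. Let $q(t)$ be the Chebyshev
truncation of $v(t)$ at degree $n$. Then $q(0)=v(0)=(s/U)^i$, and
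\[
\|v-q\|_\infty+\|\dot v-\dot q\|_\infty\le Cn\varrho_0^{-n}e^{-\lambda t}.
\]
The deleted term satisfies
$\|\dot v-Lv\|_\infty\le Cm|v_m|\le Cm\rho^{-m}e^{-\lambda t}$. By \eqref{eq:L} and
Markov's inequality, $\|L(v-q)\|_\infty\le Cm^2\|v-q\|_\infty$. Therefore
\begin{equation}\label{eq:res}
\|\dot q-Lq\|_\infty\le Cn^3\varrho_0^{-n}e^{-\lambda t}.
\end{equation}

The polynomials $Lq-\dot q$ and $\tau(q)\omega$ have the same coefficient of $x^N$.
The definition of $\omega$ gives $|\tau(q)|\le\|\dot q-Lq\|_G$. As
$\|\omega\|_\infty\le2$, \eqref{eq:res} also holds with $L_n$ in place of $L$. Now
apply Duhamel's formula twice, using \eqref{eq:semi} and the fact that $e^{tL}$ is
a contraction for $\|\cdot\|_G$. For all $t\ge0$,
\[
\|e^{tL}q(0)-q(t)\|_G+\|e^{tL_n}q(0)-q(t)\|_G
\le Cn^4\varrho_0^{-n}\le C\varrho_1^{-n}.
\]
The expectations of $e^{tL}q(0)$ and $e^{tL_n}q(0)$ under the initial distribution
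are $\mu_i(t)/U^i$ and $\nu_i(t)/U^i$. This proves (a).

\emph{Part (b).} The flow $\varphi_t$ of $f$ satisfies
\[
\frac{\varphi_t(x)-\xi_0}{\varphi_t(x)-\xi_*}
=e^{f'(\xi_0)t}\,\frac{x-\xi_0}{x-\xi_*},\qquad f'(\xi_0)<0 .
\]
For $t>0$ it therefore has the form $\text{const}+c_t/(x-x_t)$ with $c_t\ne0$, and
$x_t\to\xi_*$ as $t\to\infty$. Fix $t$ with $|x_t|>1$ and
$\varrho_3:=|x_t|+\sqrt{x_t^2-1}<\varrho_2$. By Chebyshev's formula for the best
approximation of a simple pole \cite{ach}, the distance from $\varphi_t$ to $\cP_n$
on $[-1,1]$ is
\[
\Delta_n=\frac{|c_t|\,\varrho_3^{-n}}{x_t^2-1}.
\]
On the grid, $L\varphi_{t'}=\partial_{t'}\varphi_{t'}+O(h)$ uniformly for
$0\le t'\le t$. So $\|e^{tL}x-\varphi_t\|_G\to0$ as $U\to\infty$. The grid becomes
dense, and hence the distance $\Delta_n(U)$ from $e^{tL}x$ to $\cP_n$ in
$\|\cdot\|_G$ tends to $\Delta_n$.

We finish with the duality argument of \cite{nd}. There is a signed measure on $G$,
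of total variation one, that annihilates $\cP_n$ and gives $e^{tL}x$ the integral
$\Delta_n(U)$. Its positive and negative parts, doubled, are two initial
distributions with the same $E_n(0)$. Their values of $\mu_1(t)/U$ differ by
$\Delta_n(U)$. Thus $\mathcal E_n(U)\ge\Delta_n(U)/2$, which proves (b).

\subsection*{Proof of Theorem \ref{thm:two}}

Let $\Omega_k(s)$ be the monic polynomial of degree $k$ with least maximum modulus
on $\{0,\dots,U\}$. On each of the lines $z=0$ and $z=1$, the error polynomial for
$s^{n+1}$ is monic of degree $n+1$. Its unique optimal choice is thus
$\Omega_{n+1}(s)$. For $zs^n$, the errors on the two lines have degree at most $n$,
and their coefficients of $s^n$ differ by one. The unique optimal choice is thus
$(z-\frac12)\Omega_n(s)$.

As in Proposition~\ref{prop}, the closed system is dual to the generator reduced
modulo these two polynomials. The reduced generator acts on the functions
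$v(s)+(z-\frac12)u(s)$ with $\deg v\le n$ and $\deg u\le n-1$. The functions of $s$
alone form an invariant subspace. On the quotient, the reduced generator is
\[
\Gamma_\epsilon u=(L_s-\beta s/U-2\epsilon)\,u\ \bmod\Omega_n,
\]
where $L_s$ generates the jumps of $s$ in \eqref{eq:ex}. Every eigenvalue of
$\Gamma_\epsilon$ is an eigenvalue of $A+bK$.

Let $\epsilon=0$ and $u_k=U^{-k}s(s-1)\cdots(s-k+1)$, with $u_0=1$. Then
$L_su_k=-k(1-s/U)u_k$ and $(s/U)u_k=u_{k+1}+(k/U)u_k$. Hence
\[
(L_s-\beta s/U)u_k=(k-\beta)u_{k+1}-k\Big(1-\frac{k-\beta}U\Big)u_k .
\]
The reduction replaces $u_n$ by $u_n-U^{-n}\Omega_n$, whose coefficient of $u_0$ is
$-U^{-n}\Omega_n(0)$. So, in the basis $u_0,\dots,u_{n-1}$, the first row of
$\Gamma_0$ vanishes except in its last entry. The complementary minor is
triangular, and expansion along this row gives
\[
\det(-\Gamma_0)=U^{-n}\Omega_n(0)\prod_{k=0}^{n-1}(k-\beta).
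\]
All zeros of $\Omega_n$ lie in $(0,U)$, so $\Omega_n(0)$ has the sign $(-1)^n$. The
product is negative for $\beta=1/2$ and positive for $\beta=3/2$. With our choice
of $\beta$, the determinant is negative for every $U>n$.

As $U\to\infty$, $U^{-n}\Omega_n(Uy)$ tends to the monic Chebyshev polynomial of
$[0,1]$, by compactness and the uniqueness of best approximation. That polynomial
does not vanish at $y=0$. In the basis $(s/U)^k$, the matrix $\Gamma_\epsilon$ is
affine in $\epsilon$, with coefficients that converge as $U\to\infty$. Hence there
are $\epsilon,c>0$ such that $\det(-\Gamma_\epsilon)\le-c$ for all $U>n$.

The monic polynomial $\det(\lambda-\Gamma_\epsilon)$ therefore has a positive root.
Its coefficients are bounded uniformly in $U$, so this root is at least some
$\lambda_0>0$. Finally, the retained monomials and the constant are linearly
independent on the state space. The moment vectors of the individual states thus
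span the whole space affinely. So the closed trajectories from some two states
differ in the unstable mode, and at least one of them grows exponentially.

\end{document}
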